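\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Differential Privacy for Voting Rules\\ via the Popular Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An undominated differentially private (DP) mechanism for a binary function is determined by its values on the boundary of the colored graph of datasets. We ask which of these mechanisms is right most often. For two-candidate elections with uniformly random votes, the answer under strong privacy does not depend on the function being computed. Let $f$ be any monotone, neutral voting rule in which each of the $n$ voters has influence at least $\tau$. If $\epsilon\le c\tau/(n^{1/4}+\log(1/\tau))$, then the most accurate $\epsilon$-DP mechanism for $f$ is exactly the noisy popular vote.

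This range is sharp up to the constant $c$: for an electoral college with $m\le\sqrt n$ equal states, the threshold is of order $1/\sqrt{mn}$. We also show that majority is the only rule without dummy voters for which boundary homogeneity never costs accuracy. For an electoral college, every boundary homogeneous mechanism can be asymptotically a coin toss while the optimal mechanism is almost always right.
\end{abstract}

\section{Introduction}

A differentially private mechanism \cite{dwork} for a binary function can be viewed as a randomized coloring of the graph of datasets. D'Oliveira, M\'edard and Sadeghi \cite{dms} introduced this view and showed that feasible values on the boundary between the two colors have a unique best extension. When these values are homogeneous, the extension is pulled back from a line and depends only on the color and the distance to the boundary. Later work allows the values to be given on any set meeting all boundary edges \cite{torkamani}, and allows more colors \cite{rainbow}. The inverse sensitivity mechanism \cite{asi} is built on the same distance.

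In \cite{dms,torkamani,rainbow} the boundary values are an input. A designer has to choose them, and would like the resulting mechanism to be right as often as possible. For a majority vote, the running example of \cite{dms}, the choice is known. The optimality of geometric noise, due to Ghosh, Roughgarden and Sundararajan \cite{grs} and extended by Schmutte and Yoder \cite{sy}, says that one should add noise to the vote count and announce the winner, as in \cite{chen}. These results need the target to be a function of the count. Work on other voting rules has analyzed noise added to the individual ballots \cite{evren,pourbabaee}, or the margin needed to report the winner reliably \cite{hillebrand}.

Consider instead an electoral college, where the winner is whoever carries the most states. Its distance to the boundary is the number of votes that must be changed in swing states to overturn the result, and it is natural to calibrate the noise to that number. Is this the most accurate way to announce the winner? If not, what is?

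Under strong privacy, the best mechanism ignores the states and announces a noisy winner of the popular vote. The same is true of every monotone, neutral rule without dummy voters. The optimal mechanism is thus still pulled back from a line, but along a map which does not preserve colors. We know of no earlier result identifying the exact optimum for general voting rules.

Our proof turns optimality into a weighted form of Harris's correlation inequality \cite{harris}. Quantitative forms of the unweighted inequality appear in \cite{talagrand,kms,eldan,chang}. We use the semigroup method of Keller, Mossel and Sen \cite{kms}, together with Eldan's observation \cite{eldan} that the bounds improve when one function is odd.

\subsection{Summary of Results}

\begin{itemize}
\item In Theorem \ref{thm:main}, we prove that the noisy popular vote is the unique optimal mechanism, up to tie-breaking, for every voting rule with minimum influence $\tau>0$, provided that
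\[
\epsilon\le \frac{c\,\tau}{n^{1/4}+\log(1/\tau)}.
\]
Corollary \ref{cor:maj} deduces that majority is the only such rule for which a boundary homogeneous mechanism is optimal at every $\epsilon$.
\item In Theorem \ref{thm:influence}, we drop the assumption on $\tau$. Whenever $\epsilon\sqrt{n\log n}\to0$, the optimal advantage over a coin toss is asymptotically $\epsilon/2$ times the total influence, and the noisy popular vote attains it.
\item In Theorem \ref{thm:gap}, we show that homogeneity can cost almost all of the accuracy. With $\sqrt n$ states and $n^{-1/2}\ll\epsilon\ll n^{-1/4}$, the optimal accuracy tends to $1$ and the best boundary homogeneous accuracy tends to $1/2$.
\item In Theorem \ref{thm:college}, we show that for $m\le\sqrt n$ states the noisy popular vote stops being optimal at $\epsilon=\Theta(1/\sqrt{mn})$. Taking $m=\sqrt n$ shows that Theorem \ref{thm:main} is sharp. For fixed $m$, exact optimality persists up to a constant advantage.
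\item In Theorem \ref{thm:weak}, we treat weak privacy on any graph and under any prior. On the uniform cube, the balanced mechanism of \cite{dms} is optimal for all binary functions if and only if $(1+e^{-\epsilon})^n\le2$.
\end{itemize}
We do not optimize the absolute constants, and we do not identify the exact optimum between the strong and weak privacy ranges.

\section{Setting}

The family of datasets is $\cD=\{-1,1\}^n$, where $1$ is blue and $-1$ is red. Two datasets are neighbors if they differ in one vote. Unless stated otherwise, expectations are over a uniformly random dataset. Logarithms are natural, $\epsilon>0$, and
\[
a=e^\epsilon,\qquad \theta=\frac{a-1}{a+1}\le\frac\epsilon2 .
\]

A mechanism $\cM$ is described by $q(x)=\Pr[\cM(x)=1]$. It is $\epsilon$-DP if, for every ordered pair of neighbors $x,x'$,
\begin{equation}\label{eq:dp}
q(x')\le a\,q(x)\qquad\text{and}\qquad 1-q(x)\le a\,(1-q(x')).
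\end{equation}
Adding these inequalities gives $|q(x')-q(x)|\le\theta$.

\begin{definition}
A \emph{voting rule} is a function $f:\cD\to\{-1,1\}$ which is increasing (non-decreasing in each vote) and neutral, that is, $f(-x)=-f(x)$. The \emph{influence} $I_i$ is the probability that changing vote $i$ changes $f$. We write $I=\sum_iI_i$ and $\tau=\min_iI_i$.
\end{definition}

Since $I_i=\E[fx_i]$, Bessel's inequality gives $\sum_iI_i^2\le1$. Thus $I\le\sqrt n$ and $\tau\le n^{-1/2}$.

\begin{definition}
The \emph{advantage} of $\cM$ for a voting rule $f$ is
\[
\Adv[\cM]=2\Pr[\cM(x)=f(x)]-1=2\,\E[fq].
\]
An $\epsilon$-DP mechanism is \emph{optimal} if it has the largest advantage among all $\epsilon$-DP mechanisms.
\end{definition}

This is equivalent to minimizing the expected Hamming distortion discussed in \cite[Remark 1]{dms}. In particular, no other $\epsilon$-DP mechanism dominates an optimal one.

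We recall two notions from \cite{dms}. The blue boundary $\partial B$ consists of the blue datasets with a red neighbor, and a mechanism is \emph{boundary homogeneous} if $q$ is constant on $\partial B$. Let $\Delta(x)\ge1$ be the distance from $x$ to the nearest dataset of the other color. By the \emph{balanced mechanism} we mean the $\epsilon$-DP mechanism of \cite[Corollary 2]{dms}, which errs at $x$ with probability $a^{1-\Delta(x)}/(1+a)$.

\begin{definition}
Let $S(x)=\frac12\sum_ix_i$, and let $Z$ be a random integer with $\Pr[Z=j]=\theta a^{-|j|}$. The \emph{noisy popular vote} $\cP$ outputs the sign of $S(x)+Z$. Ties, which occur only for even $n$, are broken by a fair coin. We denote by $\epsilon^*(f)$ the supremum of the $\epsilon_0$ such that $\cP$ is optimal for $f$ at every $\epsilon\le\epsilon_0$.
\end{definition}

The mechanism $\cP$ is $\epsilon$-DP. Setting $\omega(x)=e^{-\epsilon|S(x)|}$, its probability $P$ of outputting blue satisfies
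\begin{equation}\label{eq:P}
P=\alpha\omega\ \text{ when }S\le0,\qquad 1-P=\alpha\omega\ \text{ when }S\ge0,
\end{equation}
where $\alpha=1/2$ for even $n$ and $\alpha=\sqrt a/(1+a)$ for odd $n$. We call $\cP$ \emph{uniquely optimal} if it is optimal and every optimal mechanism differs from it at most in the bias of the tie-breaking coin.

\section{Optimality as a Correlation Inequality}

In this section, we reduce the optimality of $\cP$ to a statement about up-sets, that is, sets $U\subseteq\cD$ whose indicator $\one_U$ is increasing. An up-set is \emph{proper} if it is neither empty nor all of $\cD$. Its \emph{score} is
\[
\Phi(U)=\E[f\,\omega\,\one_U].
\]
Since $f\omega$ is odd, $\Phi(\cD)=0$.

\begin{theorem}\label{thm:criterion}
Let $f$ be a voting rule.
\begin{enumerate}
\item If every up-set has non-negative score, then $\cP$ is optimal. If every proper up-set has positive score, then $\cP$ is uniquely optimal.
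\item If $\cP$ is optimal, then every up-set satisfies $\Phi(U)\ge0$ when $n$ is even, and $\Phi(U)\ge-\epsilon\,\E[\omega\one_U]$ when $n$ is odd.
\end{enumerate}
\end{theorem}

\begin{proof}
Write an arbitrary mechanism as $q=P-\omega h$. Its advantage is $\Adv[\cP]-2\E[f\omega h]$.

Let $x,x'$ be neighbors with $S(x')=S(x)+1$. By \eqref{eq:P}, the function $P$ satisfies the first inequality in \eqref{eq:dp} with equality exactly when $S(x)<0$, and the second exactly when $S(x')>0$. The inequalities with $x$ and $x'$ exchanged are strict. In terms of $h$, the constraints which are tight for $P$ read
\begin{align}
&h(x)\le h(x') &&\text{if } S(x)\ne-\tfrac12,\label{eq:h1}\\
&a\,h(x)\le h(x')\ \text{ and }\ h(x)\le a\,h(x') &&\text{if } S(x)=-\tfrac12.\label{eq:h2}
\end{align}
The two inequalities in \eqref{eq:h2} add up to $h(x)\le h(x')$. Thus $h$ is increasing for every $\epsilon$-DP mechanism, and
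\[
\E[f\omega h]=\int_{\min h}^{\max h}\Phi(\{h>t\})\,dt
\]
is an integral of scores of proper up-sets. This proves the first claim.

If these scores are positive, then an optimal mechanism has constant $h$. For odd $n$, \eqref{eq:h2} forces $h=0$. For even $n$, \eqref{eq:dp} on the edges meeting $\{S=0\}$ forces $|h|\le\theta/2$. Since $\Pr[S(x)+Z=0]=\theta\omega(x)$, such an $h$ only changes the bias of the coin.

For the second part, take $h=\one_U$ if $n$ is even. If $n$ is odd, take $h=\one_U$ on $\{S>0\}$ and $h=\one_U/a$ on $\{S<0\}$. Then \eqref{eq:h1} and \eqref{eq:h2} hold and all other constraints have slack, so $P-t\omega h$ is $\epsilon$-DP for small $t>0$. Optimality of $\cP$ gives $\E[f\omega h]\ge0$. For odd $n$, we conclude using $|h-\one_U|\le\epsilon\one_U$.
\end{proof}

\begin{remark}\label{rem:reduce}
To show that all proper up-sets have positive score, we may make two reductions. First, we may assume that $U$ is invariant under any given group of permutations of the voters preserving $f$. Indeed, the average of $\one_U$ over the group is increasing and non-constant, and $\Phi(U)$ is the integral of the scores of its level sets. Second, we may assume $\Pr[U]\le1/2$, because $\{x:-x\notin U\}$ is an up-set with the same score and complementary probability.
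\end{remark}

\begin{example}
Consider four voters, the first of whom breaks ties, so that $f=\sgn(2x_1+x_2+x_3+x_4)$. Among the proper up-sets symmetric in the last three voters, the only one whose score can fail to be positive is $\{x_2+x_3+x_4>0\}$. Its score is $(a^{-2}+4a^{-1}-3)/16$. Thus
\[
\epsilon^*(f)=\log\frac{2+\sqrt7}{3}\approx0.44,
\]
and below this value every optimal mechanism disregards the casting vote.
\end{example}

\section{Optimal Mechanisms}

In this section, we verify the condition of Theorem \ref{thm:criterion} for general voting rules. Without the weight $\omega$, the scores would be non-negative by Harris's inequality. We need to control the effect of the weight on every up-set, including exponentially small ones.

For $\varphi:\cD\to\mathbb{R}$, let $\varphi_i^\pm(x)$ be its value when $x_i$ is set to $\pm1$, and put
\[
D_i\varphi=\tfrac12(\varphi_i^+-\varphi_i^-),\qquad \bar\varphi_i=\tfrac12(\varphi_i^++\varphi_i^-).
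\]
Let $T_\rho\varphi(x)=\E[\varphi(y)]$, where the $y_i$ are independent signs with means $\rho x_i$, and define
\[
\langle u,v\rangle=\int_0^1\E[v\,T_\rho u]\,d\rho .
\]
This form is symmetric, is non-negative on non-negative functions, and satisfies $\langle1,v\rangle=\E v$. Expanding in the Fourier basis gives
\begin{equation}\label{eq:cov}
\Cov(\varphi,\psi)=\sum_i\langle D_i\varphi,D_i\psi\rangle .
\end{equation}
For a voting rule, $D_if$ is an even, $\{0,1\}$-valued function with mean $I_i$.

We use two estimates from the Appendix. By Lemma \ref{lem:even}, if $r\ge11$, the functions $u,v$ take values in $[0,1]$, and $u$ is even with $\E u\ge e^{-r}$, then
\begin{equation}\label{eq:even}
\langle u,v\rangle\ge\frac{c_1}{r}\,\E u\,\big(\E v-e^{-r^2/2}\big)_+,\qquad c_1=e^{-19}.
\end{equation}
By Lemma \ref{lem:point}, the function $\Lambda=\sum_i\int_0^1T_\rho D_if\,d\rho$ satisfies
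\begin{equation}\label{eq:point}
0\le\Lambda\le\frac\pi2\sqrt n\qquad\text{and}\qquad\sum_i\langle D_if,\bar\varphi_i\rangle=\E[\Lambda\varphi]\ \text{ for every }\varphi.
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for every voting rule on $n$ voters with $\tau>0$, the noisy popular vote is uniquely optimal whenever
\[
\epsilon\le\frac{c\,\tau}{n^{1/4}+\log(1/\tau)}.
\]
\end{theorem}

\begin{proof}
Let $L=11(n^{1/4}+\log(1/\tau))$ and suppose that $\epsilon\le c_1\tau/(20L)$. Using $\tau\le n^{-1/2}$, we have
\begin{equation}\label{eq:sizes}
\epsilon\sqrt n\le\sqrt\tau\le1,\qquad \epsilon n\le n^{1/4},\qquad \tau/2\ge e^{-L},\qquad ne^{-L^2/4}\le\tfrac12 .
\end{equation}
By Theorem \ref{thm:criterion} and Remark \ref{rem:reduce}, it suffices to show that $\Phi(U)>0$ for every up-set with $0<\Pr[U]\le1/2$. We attach the weight $\omega$ to $f$ when $U$ is large, and to $\one_U$ when $U$ is small.

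\emph{Case 1: $\Pr[U]\ge e^{-L^2/4}$.} The function $u_i=\bar\omega_iD_if$ is even and takes values in $[0,1]$. By $\omega\ge1-\epsilon|S|$, Cauchy--Schwarz and \eqref{eq:sizes},
\[
\E u_i=\E[\omega D_if]\ge I_i-\tfrac12\epsilon\sqrt{nI_i}\ge\tau/2 .
\]
Where $D_if=1$ we have $D_i(f\omega)=u_i$, and elsewhere $|D_i(f\omega)|=|D_i\omega|\le\epsilon$. Thus $D_i(f\omega)\ge u_i-\epsilon$.

Let $J=\sum_i\E D_i\one_U$. Since $D_i\one_U\in\{0,\frac12\}$, the Poincar\'e inequality gives $J\ge2\Var(\one_U)\ge\Pr[U]$. Hence $ne^{-L^2/2}\le J/2$. Applying \eqref{eq:cov}, and then \eqref{eq:even} with $r=L$,
\[
\Phi(U)=\Cov(f\omega,\one_U)\ge\frac{c_1\tau}{2L}\big(J-ne^{-L^2/2}\big)-\epsilon J\ge\Big(\frac{c_1\tau}{4L}-\epsilon\Big)J>0.
\]

\emph{Case 2: $\Pr[U]<e^{-L^2/4}$.} Let $g=\omega\one_U$ and $\beta=\E g$, and define $r>L$ by $\beta=e^{-r^2/4}$. Let $v_i=\omega_i^+D_i\one_U\in[0,1]$ and, in this case, let $J=\sum_i\E v_i$.

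On an edge in direction $i$ with exactly one endpoint in $U$, we have $D_ig=\bar g_i=v_i$. On all other edges, $v_i=0$ and $|D_ig|\le\epsilon\bar g_i$. Moreover, $(D_i\sqrt g)^2\le(D_ig)^2/(2\bar g_i)$ wherever $\bar g_i>0$. Therefore
\begin{equation}\label{eq:Dg}
D_ig\ge v_i-\epsilon\bar g_i\qquad\text{and}\qquad 2(D_i\sqrt g)^2\le v_i+\epsilon^2\bar g_i .
\end{equation}
Since $\log g\ge-\epsilon n/2$ on $U$, the logarithmic Sobolev inequality gives
\[
\beta\Big(\frac{r^2}4-\frac{\epsilon n}2\Big)\le\E[g\log g]-\beta\log\beta\le J+\epsilon^2n\beta .
\]
Also $ne^{-r^2/2}=n\beta^2\le\beta/2$. By \eqref{eq:sizes} and $r^2\ge121\sqrt n$,
\[
J-ne^{-r^2/2}\ge\beta\Big(\frac{r^2}4-\frac{n^{1/4}}2-\frac32\Big)\ge\frac{\beta r^2}8 .
\]
We now combine \eqref{eq:cov} and \eqref{eq:Dg}, and apply \eqref{eq:even} with $u=D_if$ and $v=v_i$, followed by \eqref{eq:point}:
\[
\Phi(U)=\Cov(f,g)\ge\frac{c_1\tau}r\cdot\frac{\beta r^2}8-\epsilon\,\E[\Lambda g]\ge\beta\Big(\frac{c_1\tau L}8-2\epsilon\sqrt n\Big).
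\]
This is positive because $2\epsilon\sqrt n\le2\epsilon L^2\le c_1\tau L/10$.
\end{proof}

The theorem singles out majority among all rules without dummy voters.

\begin{corollary}\label{cor:maj}
A voting rule with $\tau>0$ has a boundary homogeneous optimal mechanism at every $\epsilon$ if and only if $n$ is odd and the rule is majority.
\end{corollary}

\begin{proof}
For small $\epsilon$, every optimal $q$ is a strictly increasing function of $S$. If it is boundary homogeneous, then $S$ takes a single value $t$ on $\partial B$. Every dataset lies on an increasing path from the all-red to the all-blue dataset, and the first blue dataset on that path is in $\partial B$. Hence $f(x)=1$ exactly when $S(x)\ge t$. By neutrality, $n$ is odd and $f$ is majority.

Conversely, $\cP$ is boundary homogeneous for majority. Its optimality, known from \cite{grs,sy}, follows here from Theorem \ref{thm:criterion}, since $\Pr[U\mid S=t]\ge\Pr[U\mid S=-t]$ for every up-set $U$ and $t>0$.
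\end{proof}

In a wider range of $\epsilon$, the noisy popular vote remains nearly optimal, with no assumption on $\tau$. The upper bound below is in the spirit of the coupling bounds for private testing in \cite{acharya}.

\begin{theorem}\label{thm:influence}
For every voting rule and every $\epsilon$-DP mechanism $\cM$,
\[
\Adv[\cM]\le\theta I\qquad\text{and}\qquad\Adv[\cP]\ge\theta I\exp\Big(-\frac\epsilon2-\epsilon\sqrt{\frac n2\log\frac{\pi\sqrt n}I}\,\Big).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:cov}, $\Adv[\cM]=\sum_i\langle D_if,q_i^+-q_i^-\rangle\le\theta I$.

By \eqref{eq:P}, $P_i^+-P_i^-\ge2\alpha\theta\bar\omega_i$, and $2\alpha\ge e^{-\epsilon/2}$. Let $\E'$ denote expectation under the probability density $\Lambda/I$. Then \eqref{eq:point} and Jensen's inequality give
\[
\Adv[\cP]\ge\theta e^{-\epsilon/2}\,\E[\Lambda\omega]\ge\theta I\exp\big(-\epsilon/2-\epsilon\,\E'|S|\big).
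\]
For every $\lambda>0$, we have $e^{\lambda\E'|S|}\le\E'e^{\lambda|S|}\le(\pi\sqrt n/I)\,e^{\lambda^2n/8}$. Optimizing over $\lambda$ finishes the proof.
\end{proof}

The Poincar\'e inequality gives $I\ge1$, so the two bounds are asymptotically equal when $n\to\infty$ and $\epsilon\sqrt{n\log n}\to0$. In this range, the rules which are on average more sensitive to single votes are the ones that can be announced more accurately.

\begin{remark}
Our optimality results extend to small $\delta$. Let $\zeta=\delta/(a-1)$. If $q$ is $(\epsilon,\delta)$-DP, that is, if it satisfies \eqref{eq:dp} with $\delta$ added to both right-hand sides, then $(q+\zeta)/(1+2\zeta)$ is $\epsilon$-DP. This substitution divides the advantage by $1+2\zeta$. Thus, whenever $\cP$ is optimal, $(1+2\zeta)P-\zeta$ is an optimal $(\epsilon,\delta)$-DP mechanism, provided that it takes values in $[0,1]$. It does so if $\delta\le\theta e^{-\epsilon n/2}$.
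\end{remark}

\section{The Electoral College}

In this section, we study a family of rules which shows both the cost of homogeneity and the sharpness of Theorem \ref{thm:main}.

\begin{definition}
Let $m$ and $s$ be odd, and split $n=ms$ voters into $m$ states of size $s$. Let $S_j$ be half the sum of the votes in state $j$, and let $\sigma_j=\sgn S_j$. The \emph{$(m,s)$-college} is the voting rule $f=\sgn(\sigma_1+\dots+\sigma_m)$.
\end{definition}

All voters have the same influence, and the binomial estimates listed in the Appendix give
\begin{equation}\label{eq:collegeI}
I=\E\Big|\sum_j\sigma_j\Big|\cdot\E|2S_1|\ge\frac{\sqrt n}3 .
\end{equation}
The accurate mechanism in the next theorem clips the summands of a statistic before adding noise, a device used for private testing in \cite{canonne}.

\begin{theorem}\label{thm:gap}
For the $(m,s)$-college, every boundary homogeneous $\epsilon$-DP mechanism has advantage at most $\epsilon(\sqrt m+4\sqrt s)$. An optimal mechanism errs with probability at most $8(\epsilon\sqrt n)^{-2/9}$.
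\end{theorem}

\begin{proof}
If $q=q_0$ on $\partial B$, then $|q-q_0|\le\theta\Delta$ everywhere. The advantage is therefore $2\E[f(q-q_0)]\le\epsilon\,\E\Delta$.

To bound $\E\Delta$, note that overturning state $j$ takes $|S_j|+\frac12$ changes. These costs are independent of each other and of $\sigma=(\sigma_j)_j$. Each equals $1$ with probability $p\ge s^{-1/2}$. Their distribution is log-concave, so its hazard rate is non-decreasing, and a cost exceeds an integer $t\ge0$ with probability at most $(1-p)^t$. The cheapest of $k$ states thus has expected cost at most
\[
\frac1{1-(1-p)^k}\le1+\frac{\sqrt s}k .
\]
Overturning the election takes $N=(|\sum_j\sigma_j|+1)/2$ of the winner's states. Among the winner's states, form $N$ disjoint groups, each of size at least $m/(4N)$, and overturn the cheapest state in each group. This gives $\E[\Delta\mid\sigma]\le N+4N^2\sqrt s/m$. Since $\E N^2\le m$, we obtain $\E\Delta\le\sqrt m+4\sqrt s$.

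For the second claim, let $\lambda=\epsilon\sqrt n$ and $b=\lambda^{-2/3}\sqrt s$. Let $H$ be the sum of the $S_j$, each clipped to $[-b,b]$, plus Laplace noise of scale $1/\epsilon$. One vote changes the clipped sum by at most $1$, so $\sgn H$ is $\epsilon$-DP. Write
\[
\frac H{b\sqrt m}=\frac1{\sqrt m}\sum_j\sigma_j+W .
\]
Then $W$ is a sum of independent centered terms, and
\[
\E W^2\le\Pr[|S_1|<b]+\frac2{\epsilon^2b^2m}\le6\lambda^{-2/3}.
\]
For any $t>0$, an error requires $|\sum_j\sigma_j|\le t\sqrt m$ or $|W|\ge t$. This has probability at most $2t+6\lambda^{-2/3}t^{-2}$, and we take $t=\lambda^{-2/9}$.
\end{proof}

Thus, if $m=s$ and $n^{-1/2}\ll\epsilon\ll n^{-1/4}$, the optimal advantage tends to $1$, while the best boundary homogeneous advantage tends to $0$.

\begin{theorem}\label{thm:college}
There are absolute constants $c,C>0$ such that, for all odd $3\le m\le s$, the $(m,s)$-college satisfies
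\[
\frac c{\sqrt{mn}}\le\epsilon^*(f)\le\frac C{\sqrt{mn}} .
\]
Moreover, $\cP$ is uniquely optimal for $\epsilon\le c/\sqrt{mn}$.
\end{theorem}

\begin{proof}
We begin with the lower bound. Let $\epsilon\le c/\sqrt{mn}$. By Remark \ref{rem:reduce}, it suffices to consider a proper up-set $U$ with $\Pr[U]\le1/2$ whose indicator is a symmetric function of $S_1,\dots,S_m$.

Let $Q$ be the product measure with density proportional to $e^{-\epsilon S}$. By Harris's inequality, $Q(U)\le1/2$. The relative entropy of the uniform measure with respect to $Q$ is $n\log\cosh(\epsilon/2)\le n\epsilon^2/8$. By Pinsker's inequality, their total variation distance is at most $\epsilon\sqrt n/4$.

Write $\omega=e^{-\epsilon S}(1-\kappa)$, where $\kappa=(1-e^{2\epsilon S})_+$ is decreasing and takes values in $[0,1]$. Since $\E f=0$ and $\E\kappa\le\epsilon\E|S|\le\epsilon\sqrt n/2$, we have $|\E_Qf|+\E_Q\kappa\le2\epsilon\sqrt n$. The score of $U$ is a positive multiple of
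\[
\E_Q[f(1-\kappa)\one_U]\ge\E_Q[f\one_U]-\E_Q[\kappa\one_U]\ge\Cov_Q(f,\one_U)-2\epsilon\sqrt n\,Q(U),
\]
where the last step uses Harris's inequality for $\kappa$ and $\one_U$. For small $c$, Lemma \ref{lem:college} gives $\Cov_Q(f,\one_U)\ge\eta^2Q(U)/(16\sqrt m)$ with an absolute constant $\eta>0$. The score is then positive if $c<\eta^2/32$.

For the upper bound, we use the up-set $U$ on which the first state votes blue unanimously. Suppose first that $\epsilon\sqrt n\le1$. Let
\[
Y=\sum_{j\ge2}S_j,\qquad V=\sum_{j\ge2}\sigma_j,\qquad \chi(t)=e^{\epsilon s/2-\epsilon|t+s/2|}\le e^{\epsilon|t|}.
\]
On $U$, we have $\omega=e^{-\epsilon s/2}\chi(Y)$ and $f=\sgn V+\one_{\{V=0\}}$, with $\sgn0=0$. Thus $\Phi(U)+\epsilon\E[\omega\one_U]$ is a positive multiple of
\begin{equation}\label{eq:three}
\epsilon\,\E\chi(Y)+\E[\one_{\{V=0\}}\chi(Y)]+\E[\chi(Y)\sgn V].
\end{equation}
We have $\E e^{\pm\epsilon Y}\le e^{1/8}$, so the first term is at most $3\epsilon\le3/\sqrt m$. By the inequality of arithmetic and geometric means,
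\[
\E[e^{\pm\epsilon Y}\mid V=0]=\big(\E e^{\epsilon|S_2|}\;\E e^{-\epsilon|S_2|}\big)^{(m-1)/2}\le\big(\E e^{\epsilon S_2}\big)^{m-1}\le e^{1/8}.
\]
Since $\Pr[V=0]\le1/\sqrt m$, the second term is also at most $3/\sqrt m$.

By symmetry, the third term is $-\E[\Gamma(Y)\sgn V]$, where $\Gamma(t)=(\chi(-t)-\chi(t))/2$ is odd. For $t\ge0$,
\[
\Gamma(t)=e^{-\epsilon(t-s/2)_+}\sinh\big(\epsilon\min\{t,s/2\}\big)\ge0 .
\]
As $s\ge\sqrt n$, this gives $\Gamma(t)\ge\epsilon t/(8e^4)$ for $0\le t\le4\sqrt n$. The function $t\mapsto\E[\sgn V\mid Y=t]$ is odd and non-decreasing, so
\[
\E[\Gamma(Y)\sgn V]\ge\frac\epsilon{8e^4}\,\E\big[Y\one_{\{|Y|\le4\sqrt n\}}\sgn V\big]\ge\frac{\epsilon\sqrt n}{128e^4}.
\]
The last step uses $\E[Y\sgn V]=\E|V|\,\E|S_2|\ge\sqrt n/8$ and $\E[|Y|\one_{\{|Y|>4\sqrt n\}}]\le\sqrt n/16$.

Let $C_0=800e^4$. If $m\ge C_0^2$, then $\epsilon=C_0/\sqrt{mn}$ satisfies $\epsilon\sqrt n\le1$ and makes \eqref{eq:three} negative. By Theorem \ref{thm:criterion}, $\cP$ is not optimal at this $\epsilon$.

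Finitely many values of $m$ remain. For each of them, $\Pr[f\ne\sgn S]$ is positive for every $s\ge m$ and, by the central limit theorem, has a positive limit as $s\to\infty$. It is therefore bounded below, and $\cP$ errs with at least half this probability. By Theorem \ref{thm:gap}, $\cP$ is not optimal once $\epsilon\sqrt n$ exceeds a constant.
\end{proof}

For $m=s$, \eqref{eq:collegeI} shows that $\tau$ is of order $n^{-1/2}$. The bound in Theorem \ref{thm:main} is then of order $n^{-3/4}$, which is the true order of $\epsilon^*(f)$. For general $m$, Theorem \ref{thm:influence} and \eqref{eq:collegeI} show that the advantage of $\cP$ at $\epsilon=c/\sqrt{mn}$ is of order $1/\sqrt m$. With a fixed number of states, $\cP$ is thus exactly optimal at an advantage which does not vanish as the population grows.

\section{Weak Privacy}

We finish by determining when the distance to the boundary is the right statistic for all binary functions at once. The proof is a duality argument of the kind used for regular priors in \cite{elsalamouny}.

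\begin{theorem}\label{thm:weak}
Let $\mu$ be a prior on a finite connected graph of datasets. The balanced mechanism minimizes the $\mu$-probability of error among $\epsilon$-DP mechanisms for every non-constant binary function if and only if
\begin{equation}\label{eq:weak}
\sum_{z\ne x}\mu(z)\,a^{-\dist(x,z)}\le\mu(x)\qquad\text{for every }x.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $x$ is the only blue dataset, and let $F$ be the left-hand side of \eqref{eq:weak}. The balanced mechanism errs with probability $(\mu(x)+aF)/(1+a)$, and always answering red errs with probability $\mu(x)$. Thus $F\le\mu(x)$ is necessary.

Conversely, fix a non-constant function, and let $\nu(z)$ be a nearest dataset to $z$ of the other color. Applying \eqref{eq:dp} along a shortest path, the error probabilities $\xi$ of any $\epsilon$-DP mechanism satisfy
\begin{equation}\label{eq:path}
\xi(z)+a^{-\Delta(z)}\xi(\nu(z))\ge a^{-\Delta(z)} .
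\end{equation}
Since $\Delta(\nu(z))=1$, the balanced mechanism attains equality for every $z$. By \eqref{eq:weak}, the map
\[
t\longmapsto\Big(\mu(x)-\sum_{z:\,\nu(z)=x}a^{-\Delta(z)}t(z)\Big)_x
\]
sends the box $\{0\le t\le\mu\}$ to itself, so it has a fixed point $t$ by Brouwer's theorem. Multiply \eqref{eq:path} by $t(z)$ and sum over $z$. The left-hand side becomes $\sum_x\mu(x)\xi(x)$, and the balanced mechanism attains the resulting lower bound.
\end{proof}

For the uniform prior on $\{-1,1\}^n$, condition \eqref{eq:weak} is $(1+e^{-\epsilon})^n\le2$. The threshold is thus $\epsilon=\log(n/\log2)+o(1)$.

\appendix

This Appendix proves the three lemmas used above. We first state the standard facts on which the paper relies; see \cite{odonnell,harris}.
\begin{itemize}
\item On the uniform cube, $\Var\varphi\le\sum_i\E(D_i\varphi)^2$ (Poincar\'e). For $g\ge0$, $\E[g\log g]-\E g\log\E g\le2\sum_i\E(D_i\sqrt g)^2$ (logarithmic Sobolev).
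\item Under any product measure on the cube, two increasing functions have non-negative covariance (Harris). If $\varphi$ is increasing, then $\E[\varphi\mid S=t]$ is non-decreasing in $t$, as one sees by changing a random red vote.
\item A sum $X$ of $k$ uniform signs has $\E|X|\ge\sqrt{k/3}$, has $\E e^{\lambda X}\le e^{\lambda^2k/2}$, and has no atom larger than $(k+1)^{-1/2}$. If $k$ is odd, then $\Pr[|X|=1]\ge k^{-1/2}$ and $\Pr[|X|\le t\sqrt k]\le2t$ for all $t>0$.
\item Under the standard Gaussian measure, let $O_t\varphi(y)=\E\varphi(ty+\sqrt{1-t^2}\,G)$, with $G$ standard Gaussian. This operator multiplies the Hermite part $\varphi_d$ of degree $d$ by $t^d$, and $\E|\nabla\varphi|^2=\sum_dd\,\|\varphi_d\|_2^2$. Hypercontractivity states that $\|O_t\varphi\|_2\le\|\varphi\|_{1+t^2}$.
\item The points at distance more than $r$ from a set of Gaussian measure at least $1/2$ have measure at most $e^{-r^2/2}$. The signs of two standard Gaussians with correlation $\sin(\pi\rho/2)$ have correlation $\rho$.
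\end{itemize}

The first lemma is a version, for bounded functions, of the gain from symmetry found by Eldan \cite[Theorem 6]{eldan}. We give a direct proof of the form that we need.

\begin{lemma}\label{lem:even}
Let $r\ge11$ and $u,v:\cD\to[0,1]$, where $u(-x)=u(x)$ and $\E u\ge e^{-r}$. Then \eqref{eq:even} holds.
\end{lemma}

\begin{proof}
Regard $u$ and $v$ as functions on Gaussian space by composing them with the coordinatewise sign. Fix $0<\rho\le2/(\pi r)$, and let $t=\sin(\pi\rho/2)\le1/r$ and $w=O_tu/\E u$. Then $\E[v\,T_\rho u]=\E u\cdot\E[vw]$.

By hypercontractivity, $w_0=O_{1/\sqrt r}\,u/\E u$ satisfies $\|w_0\|_2\le(\E u)^{-1/(r+1)}\le e$. It has mean $1$ and, being even, has no part of degree one. Since $w=O_{t\sqrt r}\,w_0$ and $(t\sqrt r)^2\le1/r$,
\[
\Var w\le\frac{e^2}{r^2},\qquad\E|\nabla w|^2\le\frac{2e^2}{r^2}.
\]
By the inequalities of Chebyshev and Markov, the closed set $A=\{w\ge\frac12,\ |\nabla w|\le8/r\}$ has measure at least $1/2$.

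Let $\gamma=t^2/(2(1-t^2))$. Writing out the Gaussian kernel of $O_t$ shows that $w(y)e^{\gamma|y|^2}$ is a positive mixture of exponentials of linear functions. Hence $\log w(y)+\gamma|y|^2$ is convex. For $y\in A$ and $|y'-y|\le r$, it follows that
\[
\log w(y')\ge\log w(y)-r\,|\nabla\log w(y)|-\gamma r^2\ge-\log2-16-1\ge-18 .
\]
Thus $w\ge e^{-18}$ outside a set of measure at most $e^{-r^2/2}$, and $\E[vw]\ge e^{-18}(\E v-e^{-r^2/2})_+$. Integrating over $\rho\le2/(\pi r)$ proves the lemma, since the other values of $\rho$ contribute a non-negative amount.
\end{proof}

The second lemma is a pointwise bound, which is why it can be applied to arbitrarily small up-sets in Theorem \ref{thm:main}.

\begin{lemma}\label{lem:point}
For every voting rule, \eqref{eq:point} holds.
\end{lemma}

\begin{proof}
Non-negativity follows from $D_if\ge0$. The identity holds because $T_\rho D_if$ does not depend on $x_i$. For the upper bound, fix $x$ and let the $y_i$ be independent signs with means $\rho x_i$. By Cauchy--Schwarz,
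\[
(1-\rho^2)\sum_iT_\rho D_if(x)=\E\Big[f(y)\sum_i(y_i-\rho x_i)\Big]\le\sqrt{n(1-\rho^2)} .
\]
Dividing by $1-\rho^2$ and integrating gives $\Lambda(x)\le\frac\pi2\sqrt n$.
\end{proof}

The last lemma supplies the lower bound in Theorem \ref{thm:college}.

\begin{lemma}\label{lem:college}
There is an absolute constant $\eta>0$ with the following property. Let $f$ be an $(m,s)$-college with $m\ge3$, and let $Q$ be an i.i.d.\ distribution of the votes within total variation distance $\eta$ of the uniform one. Let $U$ be an up-set with $Q(U)\le1/2$ whose indicator is a symmetric function of $S_1,\dots,S_m$. Then
\[
\Cov_Q(f,\one_U)\ge\frac{\eta^2\,Q(U)}{16\sqrt m}.
\]
\end{lemma}

\begin{proof}
Let $K$ be the number of blue states and $u_k=Q(U\mid K=k)$. By symmetry, $u_k$ is also the probability of $U$ given any particular set of $k$ blue states. A blue tally exceeds a red one, so $u_k$ is non-decreasing in $k$. We claim that
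\begin{equation}\label{eq:slice}
u_k(1-u_k)\le m\,(u_{k+1}-u_{k-1})\qquad\text{for }0<k<m.
\end{equation}
Draw two independent vectors of tallies, conditioned on the same $k$ blue states, and change the first into the second one state at a time. With probability $u_k(1-u_k)$, this path starts in $U$ and ends outside it.

Consider the step at a blue state. Giving that state a fresh red tally produces a vector below both ends of the step, which lies in $U$ with probability $u_{k-1}$. The step therefore leaves $U$ with probability at most $u_k-u_{k-1}$. Likewise, a fresh blue tally shows that the step at a red state leaves $U$ with probability at most $u_{k+1}-u_k$. A union bound gives \eqref{eq:slice}.

Let $k_0=(m+1)/2$, $k_+=k_0+\lceil\sqrt m/2\rceil\le m$ and $k_-=m-k_+$. By the central limit theorem, we can choose $\eta>0$ such that $\Pr[K\ge k_+]=\Pr[K\le k_-]\ge2\eta$ for all odd $m\ge3$. Both events then have $Q$-probability at least $\eta$. Setting $d=Q(U\mid f=1)-Q(U\mid f=-1)$, we obtain
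\[
\Cov_Q(f,\one_U)=2\,Q(f=1)\,Q(f=-1)\,d\ge\eta d .
\]
Both $u_{k_0}$ and $Q(U)$ lie between the two conditional probabilities defining $d$. Comparing each of these conditional probabilities with $u_{k_0}$ gives $d\ge\eta(u_{k_+}-u_{k_-})$. Hence
\[
|u_k-Q(U)|\le2d/\eta\qquad\text{for }k_-\le k\le k_+ .
\]
If $d>\eta Q(U)/4$, we are done. Otherwise, $u_k(1-u_k)\ge Q(U)/8$ throughout this range. There are at least $\sqrt m$ integers strictly between $k_-$ and $k_+$, and summing \eqref{eq:slice} over them gives
\[
\frac{\sqrt m\,Q(U)}8\le2m\,(u_{k_+}-u_{k_-})\le\frac{2md}\eta .
\]
Thus $d\ge\eta Q(U)/(16\sqrt m)$, as required.
\end{proof}

\begin{thebibliography}{99}

\bibitem{dwork} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.

\bibitem{dms} R.~G.~L. D'Oliveira, M.~M\'edard, and P.~Sadeghi, ``Differential privacy for binary functions via randomized graph colorings,'' arXiv:2102.05172, 2021.

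\bibitem{torkamani} S.~Torkamani, J.~B. Ebrahimi, P.~Sadeghi, R.~G.~L. D'Oliveira, and M.~M\'edard, ``Optimal binary differential privacy via graphs,'' arXiv:2310.20486, 2023.

\bibitem{rainbow} Y.~Gu, Z.~Zhou, O.~G\"unl\"u, R.~G.~L. D'Oliveira, P.~Sadeghi, M.~M\'edard, and R.~F. Schaefer, ``Generalized rainbow differential privacy,'' arXiv:2309.05871, 2023.

\bibitem{asi} H.~Asi and J.~C. Duchi, ``Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{grs} A.~Ghosh, T.~Roughgarden, and M.~Sundararajan, ``Universally utility-maximizing privacy mechanisms,'' \emph{SIAM J. Comput.}, vol.~41, no.~6, 2012.

\bibitem{sy} I.~M. Schmutte and N.~Yoder, ``Information design for differential privacy,'' arXiv:2202.05452, 2022.

\bibitem{chen} Y.~Chen, S.~Chong, I.~A. Kash, T.~Moran, and S.~Vadhan, ``Truthful mechanisms for agents that value privacy,'' arXiv:1111.5472, 2011.

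\bibitem{evren} S.~Evren and P.~Vepakomma, ``Effects of privacy-inducing noise on welfare and influence of referendum systems,'' arXiv:2201.10115, 2022.

\bibitem{pourbabaee} F.~Pourbabaee and F.~Echenique, ``Binary mechanisms under privacy-preserving noise,'' arXiv:2301.06967, 2023.

\bibitem{hillebrand} Q.~Hillebrand, P.~Manurangsi, V.~Suppakitpaisarn, and P.~Vajanopath, ``Decisive margins in differentially private voting,'' arXiv:2608.18772, 2026.

\bibitem{harris} T.~E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, 1960.

\bibitem{talagrand} M.~Talagrand, ``How much are increasing sets positively correlated?'' \emph{Combinatorica}, vol.~16, no.~2, 1996.

\bibitem{kms} N.~Keller, E.~Mossel, and A.~Sen, ``Geometric influences II: Correlation inequalities and noise sensitivity,'' \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, vol.~50, no.~4, 2014.

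\bibitem{eldan} R.~Eldan, ``Second-order bounds on correlations between increasing families,'' arXiv:1912.11641, 2019.

\bibitem{chang} F.~Chang, H.~Liu, and M.~Liu, ``A proof of Chv\'atal's conjecture via a sharp correlation inequality,'' arXiv:2609.19123, 2026.

\bibitem{acharya} J.~Acharya, Z.~Sun, and H.~Zhang, ``Differentially private testing of identity and closeness of discrete distributions,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{canonne} C.~L. Canonne, G.~Kamath, A.~McMillan, A.~Smith, and J.~Ullman, ``The structure of optimal private tests for simple hypotheses,'' in \emph{Proc. STOC}, 2019.

\bibitem{elsalamouny} E.~ElSalamouny, K.~Chatzikokolakis, and C.~Palamidessi, ``A differentially private mechanism of optimal utility for a region of priors,'' in \emph{Proc. POST}, 2013.

\bibitem{odonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

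\end{thebibliography}

\end{document}
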